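# A Sharp Accuracy Horizon for Evaluating Untrialed ML Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized trial of a machine learning (ML) decision aid is often followed by a more accurate model that is never trialed. Zhang et al. (2026) bound the expected outcome under such a model using counterfactual correctness and monotonicity in performance. Their interval stays wide however small the update is, because users may react abruptly to any change in accuracy. We determine how far it can be improved when users know a model only through $T$ past cases. For a trial of $n$ patients whose best model has accuracy $m_1$, the answer changes sharply at an accuracy gain of

$$\Delta_n=\frac2\pi\sqrt{\frac{m_1(1-m_1)\log n}{T}}.$$

Below this horizon, a suitable trial shrinks the interval to a point, and we find the exact exponent of the optimal rate. Above it, every valid confidence interval must asymptotically contain the best-case interval of Zhang et al., even under adaptive designs that point-identify the effect.

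## 1 Introduction

The effect of a predictive model on patients depends on its predictions and on how much its users trust them. An update changes both. Chen and Oberst (2025) bound the effect of an untrialed update from an earlier randomized controlled trial (RCT), assuming that outcomes are monotone in performance. Zhang et al. (2026) refine this framework: correct predictions do no harm, and higher performance helps when the prediction is correct and hurts when it is wrong. They make no claim of tightness.

However, their bounds have a weak point. If the update outperforms every trialed model, the lower bound assigns the worst possible outcome to its non-neutral errors. The upper bound assigns the best possible outcome to its non-neutral successes. These extremes describe users who can detect an arbitrarily small gain in accuracy. Users who learn from finitely many cases cannot do this, and for such users a rich enough trial identifies the effect exactly. One might therefore suspect that most of the width can be removed.

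We show exactly when it can. Our contributions are as follows: (i) Above the horizon $\Delta_n$, no design or analysis improves on the best case of the existing bounds, even given finite user experience. (ii) At a gain of $\rho\Delta_n$ with $0<\rho<1$, the optimal confidence interval has length $n^{-\gamma(\rho)+o(1)}$ for an explicit $\gamma(\rho)<1/2$. We attain this rate without margin conditions or known accuracies. (iii) A fixed number of arms gives no improvement, while recording what users have seen extends the horizon by exactly the factor $\pi/\sqrt2$. Related work is discussed in Appendix G.

## 2 Setup & Causal Model

**Notation:** A subscripted $\pi$ is a model, and a bare $\pi$ is the constant. For $g\in\mathbb R^{T+1}$, write $\|g\|=\max_k|g_k|$ and

$$b_k(m)=\binom Tk m^k(1-m)^{T-k},\qquad B_g(m)=\sum_{k=0}^T g_kb_k(m).$$

**Problem Setup:** A patient has covariates $X$, a true label $Z$ in a fixed finite set $\mathcal Z$, and an outcome $Y\in[0,1]$. We condition throughout on one subgroup and measure performance by accuracy in that subgroup. The incumbent model $\pi_1$ has accuracy $m_1\in(1/|\mathcal Z|,1)$, and the untrialed model $\pi_e$ has accuracy $m_e>m_1$. We write $Y(\hat z,m)$ for the outcome when a model of accuracy $m$ predicts $\hat z$.

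> **Example 2.1 (Sepsis alerts).** A hospital trials an alert system against usual care, then makes it more accurate by suppressing some alerts. Clinicians judge either system by how often it has been right on cases they have seen.

**Assumption 2.1 (Data generating process with finite experience).** The pair $(X,Z)$, a noise variable $\epsilon$, and uniform variables $\xi_1,\dots,\xi_T$ on $[0,1]$ are mutually independent, and

$$R(m)=(\mathbf 1\{\xi_t\le m\})_{t\le T},\qquad Y(\hat z,m)=f_Y(X,Z,\hat z,R(m),\epsilon).$$

Here $R(m)$ is the user's unobserved record of the model's successes, and $J(m)$ denotes its sum. Users may ignore cases or favor recent ones, so $T$ need only be an upper bound on their experience. This is a special case of the causal model of Zhang et al., so our impossibility results also apply to their larger model.

**Our Goal:** We seek $V_e=F(m_e)$, where $F(m)=\mathbb E[Y(\pi_e(X),m)]$. Given $J(m)$, the law of $R(m)$ does not depend on $m$. Hence

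$$F=B_h\quad\text{for some }h\in[0,1]^{T+1}.\tag{1}$$

Observing $F$ exactly at $T+1$ accuracies therefore identifies $V_e$.

**Definition 2.1 (Capped trial).** Patients $i=1,\dots,n$ arrive with independent copies of $(X,Z,\epsilon,\xi)$. After seeing $(X_i,Z_i)$ and all earlier data, the experimenter chooses any prediction $\hat Z_i$ and any accuracy $M_i\le m_1$, possibly at random. The experimenter then observes $Y_i(\hat Z_i,M_i)$.

This includes every RCT whose models are no more accurate than the incumbent.

## 3 Structural Assumptions and Benchmark Bounds

**Assumption 3.1 (Zhang et al., Assumptions 3.1–3.3).** The following hold pointwise.

1. *Counterfactual correctness:* $Y(Z,m)\ge Y(\hat z,m')$ for all $\hat z\ne Z$ and all $m,m'$.
2. *Performance monotonicity:* $Y(\hat z,m)$ is nondecreasing in $m$ if $\hat z=Z$, and nonincreasing otherwise.
3. *Neutral prediction:* if a neutral prediction $\hat z_0$ is designated, $Y(\hat z_0,m)$ does not depend on $m$.

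A causal model is *admissible* if it satisfies Assumptions 2.1 and 3.1. Fix $\alpha\in(0,1/2)$. A confidence interval is *valid* if it covers $V_e$ with probability at least $1-\alpha$ in every admissible model.

Let $E_{\rm cor}$ and $E_{\rm inc}$ be the events that $\pi_e(X)$ is non-neutral and, respectively, correct or incorrect. With $Y^\circ=Y(\pi_e(X),m_1)$, define

$$L=\mathbb E[Y^\circ]-\mathbb E[Y^\circ\mathbf 1\{E_{\rm inc}\}],\qquad U=\mathbb E[Y^\circ]+\mathbb E[(1-Y^\circ)\mathbf 1\{E_{\rm cor}\}].$$

Theorem 4.1 of Zhang et al. returns $[L,U]$ when every non-neutral prediction of $\pi_e$ is matched by an arm of accuracy $m_1$, and every neutral one by some arm. Example 2.1 is such a case. By Assumption 3.1, their interval contains $[L,U]$ in every other capped RCT. We therefore use $[L,U]$ as the benchmark.

Our lower bounds hold at every model in which trust has a gradual, nonzero effect, in the following sense.

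**Definition 3.1 (Regular model).** Fix $c>0$. A model is *regular* if $P(\pi_e(X)\text{ is non-neutral})\ge c$ and

$$Y(\hat z,m)=\mathbf 1\{\epsilon\le h_{J(m)}(X,Z,\hat z)\},\qquad \epsilon\sim\mathrm{Unif}[0,1],$$

where the *response curves* $k\mapsto h_k(x,z,\hat z)\in[c,1-c]$ satisfy:

- $h_0(x,z,z)\ge h_0(x,z,\hat z)$, and neutral curves are constant;
- every other curve has increments of size between $c/T$ and $1/(cT)$, positive if $\hat z=z$ and negative otherwise.

Regular models are admissible and have $U-L\ge c^2$.

## 4 Limits on Improving the Bounds

**Assumption 4.1 (Asymptotic regime).** As $n\to\infty$, the accuracy $m_1$ is fixed, $\log n=o(T)$, $T=n^{o(1)}$, and

$$\frac{m_e-m_1}{\Delta_n}\to\rho\in(0,\infty].$$

For instance, $T$ may be $\lceil(\log n)^a\rceil$ for any $a>1$. The predictive and causal models may vary with $n$. This assumption is in force from now on.

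**Theorem 4.1 (Beyond the horizon).** *Let $\rho>1$. For any regular models, capped trials and valid intervals $I_n$, and every $\delta>0$,*

$$P\big(I_n\supseteq[L+\delta,\;U-\delta]\big)\ge1-2\alpha-o(1).$$

The proof changes the behavior of users who have seen an unusually good record. When $\rho$ is close to one, a trial at accuracy $m_1$ contains polynomially many such users. We cancel their contribution at every accuracy $m\le m_1$ simultaneously, by slightly adjusting the behavior of the other users.

**Definition 4.1 (Rate exponent).** The function

$$\varphi(\omega)=1-\omega\arctan(1/\omega)=\int_0^1\frac{t^2}{t^2+\omega^2}\,dt$$

decreases from $1$ to $0$ on $(0,\infty)$. For $0<\rho<1$, set

$$\gamma(\rho)=\frac{\arctan\omega-\rho\,\omega}{\pi},\qquad\text{where }\varphi(\omega)=\rho.$$

The exponent decreases continuously from $1/2$ to $0$:

| $\rho$ | $\to0$ | 0.073 | 0.215 | 0.446 | 0.725 | $\to1$ |
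|---|---|---|---|---|---|---|
| $\gamma(\rho)$ | 0.5 | 0.306 | 0.182 | 0.077 | 0.017 | 0 |

**Theorem 4.2 (Inside the horizon).** *Let $\rho<1$. For any regular models, capped trials and valid intervals $I_n$, and every $\delta>0$,*

$$P\big(\mathrm{length}(I_n)\ge n^{-\gamma(\rho)-\delta}\big)\ge1-2\alpha-o(1).$$

Both theorems hold even if the law of $(X,Z)$ is known. Trials with few arms face a further obstacle, which more patients cannot remove.

**Proposition 4.1 (Few arms).** *Suppose a capped trial uses $d\ge1$ prespecified accuracies, where $d\log T=o(T(m_e-m_1)^2)$. For every regular model, two admissible models give exactly the same law of the trial data and have values $L+o(1)$ and $U+o(1)$.*

Every fixed $d$ satisfies this condition.

## 5 Estimation

We match Theorem 4.2 using slightly degraded copies of the incumbent. The design does not depend on $\pi_e$.

**Definition 5.1 (Dilution trial).** Let $d=\lceil(\log n)^2\rceil$, and choose $\ell\to0$ with $\log n\ll T\ell^2\ll(\log n)^2$. Assign each patient to a uniformly random arm $D\in\{1,\dots,d\}$. Arm $j$ shows $\pi_1(X)$, except that an independent coin replaces it by a uniformly random label with probability

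$$\eta_j=\ell\sin^2\frac{(2j-1)\pi}{4d}.$$

Arm $j$ has accuracy $\mu_j=(1-\eta_j)m_1+\eta_j/|\mathcal Z|$. At covariates $x$, it shows $\pi_e(x)$ with a known probability $p_j(x)\ge\eta_1/|\mathcal Z|$. Thus

$$\hat F_j=\frac dn\sum_{i=1}^n\frac{\mathbf 1\{D_i=j,\ \hat Z_i=\pi_e(X_i)\}}{p_j(X_i)}\,Y_i$$

is unbiased for $F(\mu_j)$. Let $\hat m_1,\hat m_e$ be the empirical accuracies of $\pi_1,\pi_e$, and obtain $\hat\mu_j$ by substituting $\hat m_1$ into $\mu_j$.

**Definition 5.2 (Confidence interval).** Put $W=d|\mathcal Z|/\eta_1$ and $r=\sqrt{\log(2(d+2)/\alpha)/(2n)}$, and let

$$\mathcal H=\{h\in[0,1]^{T+1}:\ |B_h(\hat\mu_j)-\hat F_j|\le(W+T)r\text{ for all }j\}.$$

Report the empty set if $\mathcal H$ is empty. Otherwise, solve two linear programs and report

$$\hat I_n=\Big[\min_{h\in\mathcal H}B_h(\hat m_e)-Tr,\ \max_{h\in\mathcal H}B_h(\hat m_e)+Tr\Big]\cap[0,1].$$

**Theorem 5.1 (Validity and optimal length).** *Under Assumption 2.1, $\hat I_n$ covers $V_e$ with probability at least $1-\alpha$ in finite samples. If $\rho<1$, then uniformly over models with accuracies $m_1,m_e$,*

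$$\mathbb E[\mathrm{length}(\hat I_n)]\le n^{-\gamma(\rho)+o(1)}.$$

This result does not use Assumption 3.1. Inside the horizon, counterfactual correctness and monotonicity do not even improve the exponent. Beyond it, nothing improves on the benchmark they give. In terms of sample size, the transition occurs at

$$\log n\sim\frac{\pi^2}{4}\cdot\frac{T(m_e-m_1)^2}{m_1(1-m_1)}.$$

> **Example 2.1 (continued).** With $m_1=0.8$ and $T=1000$, the leading-order horizon is 2.4 percentage points for $10^4$ patients. For $10^8$ patients it is 3.5 points.

The horizon does move if the trial records users' experience.

**Proposition 5.1 (Recorded experience).** *Suppose $J_i(M_i)$ is observed along with each outcome, and $m_1,m_e$ are known. If $\rho<\pi/\sqrt2$, a single diluted arm estimates $V_e$ consistently, uniformly over admissible models. If $\rho>\pi/\sqrt2$, the conclusion of Theorem 4.1 still holds.*

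## 6 Conclusion and Limitations

Finite user experience allows counterfactual-correctness bounds to be collapsed to a point for gains below $\Delta_n$. For larger gains, improving on the benchmark requires more accurate trial arms, additional measurements, or further assumptions.

Several limitations remain. The results are asymptotic, and the $o(1)$ terms may be substantial at practical sample sizes. Like Zhang et al., we treat patients as independent, although they may share a clinician. The positive results require a known bound $T$ and a vanishing fraction of deliberately randomized predictions, which may be unacceptable in some settings. We do not settle the case $\rho=1$ or the exact number of arms needed.

## References

- D. Batenkov, L. Demanet and H. N. Mhaskar (2019). Stable soft extrapolation of entire functions. *Inverse Problems* 35. arXiv:1806.09749.
- S. Chatterjee and P. Diaconis (2018). The sample size required in importance sampling. *Annals of Applied Probability* 28.
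- J. M. Chen and M. Oberst (2025). Just trial once: Ongoing causal validation of machine learning models. arXiv:2502.09467.
- L. Demanet and A. Townsend (2019). Stable extrapolation of analytic functions. *Foundations of Computational Mathematics* 19. arXiv:1605.09601.
- D. L. Donoho (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22.
- *Extrapolation beyond overlap: Minimax risk and model sensitivity.* arXiv:2612.45279.
- J. B. Garnett (2007). *Bounded Analytic Functions.* Springer.
- M. G. Low (1997). On nonparametric confidence intervals. *Annals of Statistics* 25.
- A. Moitra and M. Saks (2013). A polynomial time algorithm for lossy population recovery. *FOCS.*
- A. Orlitsky, A. T. Suresh and Y. Wu (2016). Optimal prediction of the number of unseen species. *PNAS* 113.
- Y. Polyanskiy, A. T. Suresh and Y. Wu (2017). Sample complexity of population recovery. *COLT.* arXiv:1702.05574.
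- N. Wiener (1949). *Extrapolation, Interpolation, and Smoothing of Stationary Time Series.* MIT Press.
- J. Zhang, E. Skalnes, J. M. Chen and M. Oberst (2026). Bounding the causal impact of ML-assisted decision-making via counterfactual correctness. *UAI.* arXiv:2607.21806.

## A Appendix Overview

- Appendix B collects tools shared by the proofs.
- Appendices C, D and E prove Theorems 4.1, 4.2 and 5.1.
- Appendix F proves the two propositions.
- Appendix G discusses related work and the origins of our techniques.

Inequalities below are asserted for sufficiently large $n$.

## B Preliminary Results

### B.1 Indistinguishable models

**Lemma B.1.** *Let $h$ be the response curves of a regular model. Let $\tilde h$ be $[0,1]$-valued curves with the same directions of monotonicity, the same neutral curves, and $\tilde h_0=h_0$. Then $\tilde h$ defines an admissible model. Call its value $\tilde V_e$. If*

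$$\sup_{x,z,\hat z}\ \sup_{m\le m_1}|B_{\tilde h-h}(m)|=o(n^{-1/2}),$$

*then, under $h$, every valid interval contains $\tilde V_e$ with probability at least $1-\alpha-o(1)$.*

*Proof.* Performance monotonicity holds because $J(m)$ is nondecreasing. Counterfactual correctness follows from monotonicity and the ordering at $k=0$.

Given the past and $(X_i,Z_i,\hat Z_i,M_i)$, the outcome is Bernoulli with mean $B_h(M_i)\in[c,1-c]$ or $B_{\tilde h}(M_i)$. The conditional Kullback–Leibler divergence of the second law from the first is at most $B_{\tilde h-h}(M_i)^2/c^2=o(1/n)$. By the chain rule and Pinsker's inequality, the two laws of the trial are $o(1)$ apart in total variation. Validity under $\tilde h$ gives the claim. ∎

### B.2 Facts from complex analysis

Let $C$ be a standard Cauchy variable. We use two classical facts (Garnett, 2007, Chapter II).

**Poisson inequality.** If $\Phi$ is bounded and analytic on the right half-plane, then $\log|\Phi(\omega)|\le\mathbb E\log|\Phi(i\omega C)|$ for $\omega>0$. If it is bounded and analytic on the unit disc, then $\log|\Phi(e^{-u+iy})|\le\mathbb E\log|\Phi(e^{i(y+uC)})|$ for $u>0$.

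**Outer functions.** For a continuous, even, $2\pi$-periodic real function $\bar q$, there is a bounded analytic $H$ on the disc with real Taylor coefficients, $|H(e^{it})|=e^{-\bar q(t)}$ almost everywhere, and $\log|H(e^{-u+iy})|=-\mathbb E\,\bar q(y+uC)$.

Direct integration and differentiation give

$$\Psi(\omega):=\mathbb E\min(1,\omega^2C^2)=\tfrac2\pi\big(\arctan\omega+\omega\varphi(\omega)\big),\qquad\Psi'(\omega)=\tfrac4\pi\varphi(\omega).$$

Consequently,

$$2\gamma(\varphi(\omega))=\Psi(\omega)-\tfrac4\pi\omega\varphi(\omega)=\tfrac4\pi\arctan\omega-\Psi(\omega).\tag{2}$$

### B.3 Binomial thinning

Let $p$ converge to a point of $(0,1)$, and let $S$ be a fixed positive multiple of $\log n$. Thus $\log T=o(S)$ and $S=o(T)$. Define

$$\nu=\frac{T(1-p)}p,\qquad t_0=\sqrt{\frac{2S}\nu},\qquad\Gamma=\frac{4S}{\pi t_0},\qquad q(t)=\min\Big(S,\frac{\nu t^2}2\Big).$$

For $p=m_1$ and $S=\frac12\log n$, we have $p\Gamma/T=\Delta_n$. Let $\bar q\le q$ be the periodic extension of $q$ from $[-\pi,\pi]$.

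For $j\le T$, let $K_j\sim\mathrm{Bin}(j,p)$ and $e_j(g)=\mathbb E\,g_{K_j}$. Thinning gives

$$B_g(m)=\mathbb E\,e_N(g),\qquad N\sim\mathrm{Bin}(T,m/p),\quad m\le p.\tag{3}$$

If $\zeta=1-p+pw$, then $\mathbb E\,w^{K_j}=\zeta^j$. Let $w_t$ correspond to $\zeta=e^{it}$. Then

$$|w_t|^2=1+2(1-p)(1-\cos t)/p^2,$$

so $|w_t|^k\le\exp\{kq(t)/(pT)\}$ for $|t|\le t_0$.

Put $k^*=pT+T(S/T)^{1/4}$. Hoeffding's inequality gives $P(K_j>k^*)\le e^{-2\sqrt{ST}}$. Hence, uniformly over $|t|\le t_0$, $k\le k^*$ and $j\le T$,

$$|w_t|^k\le e^{q(t)+o(S)},\qquad\mathbb E\big[|w_t|^{K_j}\mathbf 1\{K_j>k^*\}\big]\le e^{S/p-2\sqrt{ST}}\le e^{-S}.\tag{4}$$

## C Proof of Theorem 4.1

**Lemma C.1 (Masking).** *Fix $\rho'>1$ and put $\kappa=2(\rho'-1)^2/\pi^2$. For every integer $k$ with $p(T+\rho'\Gamma)\le k\le T$, there is $g^{(k)}$ such that*

$$\|g^{(k)}\|\le e^{-\kappa S},\qquad\sup_{m\le p}|b_k(m)-B_{g^{(k)}}(m)|\le e^{-S}.$$

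*Proof.* **Duality.** By (3), it suffices that the vector $(P(K_j=k))_{j\le T}$ lie in the compact convex set

$$\{(e_j(g)+v_j)_{j\le T}:\ \|g\|\le e^{-\kappa S},\ \|v\|\le e^{-S}\}.$$

The support function of this set at $\beta\in\mathbb R^{T+1}$ is $e^{-\kappa S}\|a\|_1+e^{-S}\|\beta\|_1$, where $a_l=\sum_j\beta_jP(K_j=l)$. By the separation theorem and homogeneity, it is enough to show

$$\|a\|_1\le e^{\kappa S}\ \text{ and }\ \|\beta\|_1\le e^S\quad\Longrightarrow\quad|a_k|\le1.$$

**Growth of the generating function.** Put $A(w)=\sum_la_lw^l=\sum_j\beta_j\zeta^j$. Use (4) for $|t|\le t_0$ and $\|\beta\|_1\le e^S$ elsewhere. This gives

$$\log|A(w_t)|\le\bar q(t)+\kappa S+o(S).$$

Since $\zeta^{-T}A$ is a polynomial in $1/\zeta$, the Poisson inequality gives, at $\zeta=e^{u+iy}$ with $u>0$,

$$\log|A|\le Tu+\mathbb E\,q(y+uC)+\kappa S+o(S).$$

The function $q(t)-\nu t^2/2$ is concave, so $q(t+y)+q(t-y)\le2q(t)+\nu y^2$. Since $q$ and the law of $C$ are symmetric,

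$$\mathbb E\,q(y+uC)\le\mathbb E\,q(uC)+\frac{\nu y^2}2\le\frac u\pi\int_{\mathbb R}\frac{q(t)}{t^2}\,dt+\frac{\nu y^2}2=\Gamma u+\frac{\nu y^2}2.$$

Therefore

$$\log|A|\le(T+\Gamma)u+\nu y^2/2+\kappa S+o(S).\tag{5}$$

**Extracting the coefficient.** Put $\sigma^2=Tp(1-p)=\nu p^2$ and $\lambda=(\rho'-1)p\Gamma/\sigma^2$. Then $\lambda\asymp\sqrt{S/T}$ and $\sigma^2\lambda^2/2=2\kappa S$. By Cauchy's estimate, it remains to show that $|A(e^{\lambda+i\theta})|\le e^{\lambda k}$ for $|\theta|\le\pi$. Let $\Lambda$ be a large constant.

For $|\theta|\le\Lambda\sqrt{S/T}$, expanding $u+iy=\log(1-p+pe^{\lambda+i\theta})$ gives

$$u=p\lambda+\tfrac12p(1-p)(\lambda^2-\theta^2)+O((S/T)^{3/2})>0,\qquad y=p\theta+O(S/T).$$

The terms in $\theta^2$ cancel in (5), leaving

$$\log|A|-\lambda k\le\tfrac12\sigma^2\lambda^2-(\rho'-1)p\Gamma\lambda+\kappa S+o(S)=-\kappa S+o(S)<0.$$

For the remaining $\theta$, use $|A|\le e^S\max(1,|\zeta|^T)$ and

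$$|\zeta|^2=(1-p+pe^\lambda)^2-2p(1-p)e^\lambda(1-\cos\theta).$$

This identity gives $|\zeta|^T\le\exp\{Tp\lambda+O(S)-c'T\theta^2\}$, where $c'>0$ and the implied constant do not depend on $\Lambda$. Since $\lambda k\ge Tp\lambda\gg S$, a large enough $\Lambda$ completes the proof. ∎

*Proof of Theorem 4.1.* Choose $\rho'>1$ and $\delta'>0$ with $\rho'\sqrt{1+\delta'}<\rho$. Apply Lemma C.1 with $p=m_1$ and $S=\frac{1+\delta'}2\log n$. The threshold $k_0=\lceil p(T+\rho'\Gamma)\rceil$ satisfies

$$k_0/T\to m_1,\qquad(Tm_e-k_0)/\sqrt T\to\infty.\tag{6}$$

We build two alternatives, each assigning a target $\tau$ to every non-neutral response curve:

| Alternative | Correct curves | Incorrect curves |
|---|---|---|
| Lower | $\tau=h_{k_0}$ | $\tau=0$ |
| Upper | $\tau=1$ | $\tau=h_{k_0}$ |

Set $h^*_k=h_k$ for $k<k_0$, and $h^*_k=(1-1/T)\tau+h_k/T$ for $k\ge k_0$. These curves lie in $[c/T,1-c/T]$. Their increments keep the original signs and have size at least $c/T^2$. Now put

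$$g=\sum_{k\ge k_0}(h^*_k-h_k)\,g^{(k)},\qquad\tilde h_k=h^*_k-g_k+g_0.$$

Since $\|g\|\le Te^{-\kappa S}=o(T^{-2})$, the curves $\tilde h$ remain monotone and $[0,1]$-valued, and $\tilde h_0=h_0$.

On $[0,m_1]$ we have $|B_{h^*-h}-B_g|\le Te^{-S}$. Evaluating at $m=0$ gives $|g_0|\le Te^{-S}$. Hence $|B_{\tilde h-h}|\le2Te^{-S}=o(n^{-1/2})$ on $[0,m_1]$, and Lemma B.1 applies.

By (6), $P(J(m_e)\ge k_0)\to1$, so $B_{\tilde h}(m_e)=\tau+o(1)$. Also,

$$|h_{k_0}-B_h(m_1)|\le\frac{\mathbb E|J(m_1)-k_0|}{cT}=o(1).$$

Both estimates are uniform over curves. The two alternatives therefore have values $L+o(1)$ and $U+o(1)$. By Lemma B.1, $I_n$ contains both values with probability at least $1-2\alpha-o(1)$. ∎

## D Proof of Theorem 4.2

**Lemma D.1 (Hidden perturbation).** *Fix $\rho_0\in(0,1)$. There is a real vector $g$ with $\|g\|\le e^{o(S)}$ such that*

$$|B_g(m)|\le3e^{-S}\ \text{ for }m\le p-\rho_0p\Gamma/T,\qquad|B_g(p)|\ge e^{-(2\gamma(\rho_0)+o(1))S}.$$

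*Proof.* **Finding a large coefficient.** Let $H$ be the outer function for $\bar q$, with Taylor coefficients $H_l$. Set $H_l=0$ for $l<0$. Since $t_0\to0$, for each fixed $\omega>0$,

$$\Big|\sum_lH_le^{-t_0\omega l}\Big|=\exp\{-\mathbb E\,\bar q(t_0\omega C)\}=e^{-S\Psi(\omega)+o(S)}.\tag{7}$$

The function $S-\bar q$ is a nonnegative mixture of indicators of arcs centered at zero. The Poisson kernel is symmetric and unimodal, so it gives such an arc the most mass when it too is centered at zero. Thus $|H(e^{-t_0\omega+iy})|$ is largest at $y=0$. Cauchy's estimate gives, uniformly in $l$,

$$|H_l|\le\exp\{t_0\omega l-S\Psi(\omega)+o(S)\}.\tag{8}$$

Fix a small $\delta>0$, put $\rho_1=\rho_0-2\delta$, and choose $\omega$ with $\varphi(\omega)=\rho_1$. Recall that $t_0\Gamma=4S/\pi$. Apply (8) at $\omega-\delta'$ for $l>(\rho_1+\delta)\Gamma$, and at $\omega+\delta'$ for $l<(\rho_1-\delta)\Gamma$. Summing geometric series, these two ranges contribute to (7) at most

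$$\exp\Big\{-S\Big[\Psi(\omega\mp\delta')\pm\tfrac4\pi\delta'(\rho_1\pm\delta)\Big]+o(S)\Big\},$$

respectively. Because $\Psi'(\omega)=4\rho_1/\pi$, each bracket equals $\Psi(\omega)+\frac4\pi\delta\delta'+O(\delta'^2)$. For a small fixed $\delta'>0$, both contributions are therefore negligible.

The remaining range has at most $T$ terms. By (7) and (2), some $l\le(\rho_0-\delta)\Gamma$ satisfies

$$|H_l|\ge\exp\big\{-S\big[2\gamma(\rho_1)+\tfrac4\pi\delta\omega+o(1)\big]\big\}.\tag{9}$$

**Constructing the perturbation.** With this $l$, define

$$g_k=\frac{\mathbf 1\{k\le k^*\}}{2\pi}\int_{-t_0}^{t_0}H(e^{-it})\,e^{it(l-T)}\,w_t^k\,dt.$$

This is real by conjugate symmetry, and $\|g\|\le e^{o(S)}$ by (4).

In $e_j(g)$, removing the indicator costs at most $e^{-S}$, again by (4). We may then substitute $\mathbb E\,w_t^{K_j}=e^{itj}$. Extending the resulting integral to $[-\pi,\pi]$ costs at most $e^{-S}$, since $|H|=e^{-S}$ on the added range. Hence

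$$|e_j(g)-H_{l+j-T}|\le2e^{-S}\qquad(0\le j\le T).$$

In particular, $|B_g(p)|=|e_T(g)|\ge|H_l|-2e^{-S}$. For small $\delta$ the subtracted term is negligible by (9), because $2\gamma<1$.

We also have $|e_j(g)|\le2e^{-S}$ whenever $T-j>l$. If $m\le p-\rho_0p\Gamma/T$, the binomial variable $T-N$ in (3) has mean at least $\rho_0\Gamma$. Chernoff's bound gives $P(T-N\le l)\le e^{-\delta^2\Gamma/2}$. Since $\Gamma/S\to\infty$, it follows that $|B_g(m)|\le3e^{-S}$. Letting $\delta$ tend to zero sufficiently slowly proves the lemma. ∎

*Proof of Theorem 4.2.* Apply Lemma D.1 with $p=m_e$, $S=\frac12\log n$ and any $\rho_0\in(0,\rho)$. Since $p\Gamma/T\sim\Delta_n$, we have $|B_g|\le3n^{-1/2}$ on $[0,m_1]$. In particular, $|g_0|\le3n^{-1/2}$.

Add the sequence

$$\tilde g_k=\frac{c\,(g_k-g_0)}{4T(1+\|g\|)}$$

to every non-neutral response curve. Its values and increments have size at most $c/(2T)$, and $\tilde g_0=0$. Moreover, $|B_{\tilde g}|=o(n^{-1/2})$ on $[0,m_1]$, so Lemma B.1 applies. The value changes by at least

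$$c\,|B_{\tilde g}(m_e)|\ge n^{-\gamma(\rho_0)-o(1)}.$$

A valid interval contains both the old and new values with probability at least $1-2\alpha-o(1)$. Take $\rho_0$ close to $\rho$ and use the continuity of $\gamma$. ∎

## E Proof of Theorem 5.1

For $\|g\|\le1$ and complex $m$, the binomial theorem gives

$$|B_g(m)|\le(|m|+|1-m|)^T.\tag{10}$$

**Lemma E.1 (Continuation).** *Let $\rho<1$ and $\mathcal I=[m_1-\ell',m_1]\subset[0,1]$, with $\ell'/\Delta_n\to\infty$. If $\|g\|\le1$ and $|B_g|\le n^{-1/2+o(1)}$ on $\mathcal I$, then $|B_g(m_e)|\le n^{-\gamma(\rho)+o(1)}$.*

*Proof.* The function $\varphi$ extends analytically to the right half-plane as

$$\varphi(\omega)=1-\frac\omega{2i}\log\frac{\omega+i}{\omega-i}.$$

At $\omega=x+iy$,

$$2\operatorname{Im}\varphi(\omega)=x\log\Big|\frac{\omega+i}{\omega-i}\Big|-y\arg\frac{\omega+i}{\omega-i}.$$

This is bounded on bounded sets, and $\varphi\to0$ at infinity. Hence $\operatorname{Im}\varphi$ is bounded. On the boundary, $\operatorname{Im}\varphi(iy)=-\pi y/2$ for $|y|<1$. For $|y|>1$, the integral in Definition 4.1 shows that $\varphi(iy)$ is real and negative.

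Put $S=\frac12\log n$ and

$$\theta(\omega)=\arcsin\sqrt{m_1}+\frac2\pi\sqrt{\frac S{2T}}\,\varphi(\omega),\qquad\Phi(\omega)=B_g(\sin^2\theta(\omega)).$$

Since $|\sin\theta|^2+|\cos\theta|^2=\cosh(2\operatorname{Im}\theta)$, (10) gives $\log|\Phi|\le2T(\operatorname{Im}\theta)^2$. Thus $\Phi$ is bounded and analytic. For any fixed $\delta>0$,

$$\log|\Phi(iy)|\le\begin{cases}Sy^2,&|y|<1,\\0,&1<|y|<1+\delta,\\-S+o(S),&|y|\ge1+\delta.\end{cases}$$

The last case holds because $\varphi(iy)$ is then negative and bounded, so $\sin^2\theta(iy)\in\mathcal I$.

Choose $\omega_n>0$ with $\theta(\omega_n)=\arcsin\sqrt{m_e}$. The derivative of $\arcsin\sqrt m$ is $1/(2\sqrt{m(1-m)})$, so the definition of $\Delta_n$ gives $\varphi(\omega_n)\to\rho$. Hence $\omega_n\to\omega:=\varphi^{-1}(\rho)$. By the Poisson inequality,

$$\limsup\frac{\log|B_g(m_e)|}S\le\mathbb E\big[\omega^2C^2\mathbf 1\{|\omega C|<1\}\big]-P(|\omega C|\ge1+\delta).$$

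As $\delta\downarrow0$, the right side tends to $\Psi(\omega)-\frac4\pi\arctan\omega$, which equals $-2\gamma(\rho)$ by (2). ∎

*Proof of Theorem 5.1.* **Coverage.** Each $\hat F_j$ averages independent terms in $[0,W]$. By Hoeffding's inequality and a union bound, with probability at least $1-\alpha$,

$$|\hat F_j-F(\mu_j)|\le Wr\ \text{ for all }j,\qquad|\hat m_1-m_1|\le r,\qquad|\hat m_e-m_e|\le r.$$

Every $B_h$ with $h\in[0,1]^{T+1}$ is $T$-Lipschitz on $[0,1]$. On this event, the vector $h$ in (1) therefore belongs to $\mathcal H$, and $V_e\in\hat I_n$.

**Length.** We have $\eta_1\ge\ell/(4d^2)$ and $\ell\ge T^{-1/2}$, so $W=n^{o(1)}$. Except with probability $4/n^2$, both estimated accuracies are within $\sqrt{\log n/n}$ of the truth. Work on this event.

For $h,h'\in\mathcal H$, the polynomial $G=B_{h-h'}$ satisfies $|G(\mu_j)|\le n^{-1/2+o(1)}$. The $\mu_j$ are the $d$ Chebyshev nodes of $\mathcal I=[m_1-\ell',m_1]$, where $\ell'=\ell(m_1-1/|\mathcal Z|)$.

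At complex points within distance $\ell'$ of $\mathcal I$, (10) gives $|G|\le e^{O(T\ell^2)}=e^{o(d)}$. By Cauchy's estimate, interpolation at these nodes has error at most

$$2(\ell'/4)^d\sup_{\mathcal I}\frac{|G^{(d)}|}{d!}\le2\cdot4^{-d}e^{o(d)}\le\frac1n.$$

Chebyshev nodes have Lebesgue constant $O(\log d)$, so $|G|\le n^{-1/2+o(1)}$ throughout $\mathcal I$.

Lemma E.1 now gives $|G(m_e)|\le n^{-\gamma(\rho)+o(1)}$, uniformly in $h,h'$. Replacing $m_e$ by $\hat m_e$ and padding the interval add $n^{-1/2+o(1)}$. The exceptional event adds at most $4/n^2$ to the expected length. ∎

## F Proofs of the Propositions

### F.1 Proof of Proposition 4.1

Choose $\delta\to0$ with $\delta\le(m_e-m_1)/2$ and $d\log T=o(T\delta^2)$. Then $k_0=\lceil T(m_1+\delta)\rceil$ satisfies (6). For $k\ge k_0$, $j\le d$ and $m\le m_1$, differentiation and Hoeffding's inequality give

$$|b_k^{(j)}(m)|\le(2T)^j\,P(\mathrm{Bin}(T,m_1)\ge k_0-d)\le(2T)^de^{-T\delta^2}.$$

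Interpolate $b_k$ at $0$ and at the trial's accuracies, and call these nodes $x_1,x_2,\dots$. The coefficients in Newton's form are divided differences, so they obey the same bound. Each Newton basis polynomial can be written as

$$\prod_{t\le j}(m-x_t)=\mathbb E\prod_{t\le j}(R_t(m)-x_t).$$

Conditioning on $J(m)$ shows that it equals $B_v$ for some $\|v\|\le1$. The interpolant is therefore $B_{g^{(k)}}$ with

$$\|g^{(k)}\|\le(d+1)(2T)^de^{-T\delta^2}=o(T^{-3}),\qquad g_0^{(k)}=0.$$

Use these vectors in the construction that proves Theorem 4.1. The alternatives remain admissible, with values $L+o(1)$ and $U+o(1)$. Now $B_{\tilde h-h}$ vanishes exactly at every trial accuracy. ∎

### F.2 Proof of Proposition 5.1

For fixed $a>0$, Taylor expansion of the Bernoulli divergence gives

$$T\,\mathrm{KL}(m_1+a\Delta_n\,\|\,m_1)=(2a^2/\pi^2+o(1))\log n.$$

Suppose $\rho<\pi/\sqrt2$, and choose $\delta>0$ with $2\rho^2/\pi^2<1-\delta$. Use one arm with dilution probability $1/T$ and accuracy $\mu=m_1-O(1/T)$. Let $Q(k)=b_k(m_e)/b_k(\mu)$. Multiply each inverse-probability-weighted outcome by $Q(J_i)\mathbf 1\{Q(J_i)\le n^{1-\delta}\}$, and average.

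The bias is at most $P(Q(J(m_e))>n^{1-\delta})$. This tends to zero, because $\log Q(J(m_e))$ has mean $(2\rho^2/\pi^2+o(1))\log n$ and variance $O(\log n)$. Each term lies in $[0,T|\mathcal Z|n^{1-\delta}]$ and has mean at most one. The variance of the average is thus at most $T|\mathcal Z|n^{-\delta}\to0$.

Suppose instead that $\rho>a>\pi/\sqrt2$, and put $k_0=\lceil T(m_1+a\Delta_n)\rceil$. Then (6) holds, and Chernoff's bound gives $P(J(m_1)\ge k_0)=o(1/n)$. Couple the true model with the unmasked alternatives $h^*$ of Appendix C through the same random variables. Their trial data coincide with probability $1-o(1)$, and their values are again $L+o(1)$ and $U+o(1)$. The conclusion follows from validity. ∎

## G Related Work

**Evaluating Untrialed Models.** The causal framework, Assumption 3.1 and the benchmark come from Zhang et al. (2026), building on Chen and Oberst (2025). The latter prove population-level tightness under their own assumptions, which allow arbitrarily abrupt responses to performance. Theorem 4.1 excludes such responses and holds even when the identified set is a single point.

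**Stable Extrapolation.** Errors that scale as a fractional power of the noise appear in Demanet and Townsend (2019) and Batenkov et al. (2019). The preprint arXiv:2612.45279 studies minimax extrapolation beyond overlap, and Orlitsky et al. (2016) find a logarithmic horizon for predicting unseen species. These works concern other function classes or observation schemes. We are not aware of an earlier derivation of the constant $2/\pi$, the exponent $\gamma$, or Lemma C.1.

**Proof Techniques.** Combining linear programming duality with complex analysis of binomial thinning follows Moitra and Saks (2013) and Polyanskiy et al. (2017). The outer function in Appendix D is the spectral factor of classical prediction theory (Wiener, 1949). Bounding interval length through indistinguishable models is standard (Donoho, 1994; Low, 1997). Proposition 5.1 adapts the importance-sampling threshold of Chatterjee and Diaconis (2018).
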